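# On the possible laws of the Brownian stochastic covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent Brownian paths $B,B'$ turn a pair of real random variables $X,Y$ of finite variance into a random number $\mathrm{cov}[B(X),B'(Y)]$. We ask which laws this number can have. Each such law is encoded by a nonincreasing sequence of singular values. We prove that every such sequence of size $O(k^{-5/2})$ occurs exactly, and that this is the largest monotone envelope below which all sequences occur. In general, the logarithmic slope of the characteristic function obeys a cubic inequality, and every candidate slope obeying it is attained up to a logarithmic factor. It follows that, at fixed marginal variances, Brownian covariance is at most a constant times the squared excess kurtosis of $\mathrm{cov}[B(X),B'(Y)]$. The exponent two is optimal.

## I. INTRODUCTION AND OVERVIEW

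Random nonlinear transformations are an efficient probe of statistical dependence. The best known example is Brownian covariance, which coincides with distance covariance up to normalization and vanishes only under independence [1,2]. Wens [3] explained this property through the *stochastic covariance* $S=\mathrm{cov}[B(X),B'(Y)]$, computed at fixed Brownian paths. He showed that $S$ approximates, with positive probability, any covariance of bounded continuous functions of $X$ and $Y$. He also plotted the histogram of $S$, whose standard deviation is the Brownian covariance.

That histogram suggests a forgery problem in the opposite direction. Given a probability law, can we build a dependence whose stochastic covariance has this law? One restriction is immediate. Since $S$ is bilinear in two independent Gaussian processes, it is a weighted sum of products of Gaussian variables. The weights $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of Hoeffding's covariance kernel [4]. We thus face an inverse spectral problem, whose difficulty is that the kernel must come from a *nonnegative* joint distribution.

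Earlier work covers some special cases. Cuadras and Cuadras studied eigenfunction expansions of this kernel for particular distributions [5]. When $X=Y$, the kernel is the Green function of a string and Krein's inverse theory applies [6,7], but it produces only simple spectra. Orthogonal expansions allow multiplicities, provided that their positivity can be checked, which is the difficulty familiar from Lancaster's problem [8]. For instance, the sine copulas of Longla [9] realize all sequences with $\sum k^2\sigma_k\le 1/(2\pi^2)$, which covers power envelopes of exponent greater than $3$. In the other direction, the ceiling $\sigma_k=O(k^{-2})$ for bounded variables is classical [6,10]. A sharp discrete counterpart was obtained for Monge matrices by Hütter, Mao, Rigollet and Robeva [11].

We show that the exponent at which positivity starts to restrict the spectrum is $5/2$. Below the envelope $k^{-5/2}$, every law can be forged exactly. Above it, high modes can be present only if they are accompanied by sufficiently strong low modes. This restriction takes the form of a single inequality, which contains the classical ceiling and is also sufficient up to a logarithmic factor. It has a direct meaning for the histogram of $S$: at fixed marginal variances, a nearly Gaussian histogram must be very narrow.

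The obstruction is a relative of Roth's theorem on irregularities of distribution [12]. Our proofs also borrow adaptive partitions in the manner of Birman and Solomyak [10], the Thue–Morse sign pattern, Walsh–Paley matrices and Riesz products [13], and van der Corput's reversal of digits.

## II. MAIN RESULTS

This section states the results and explains the mechanisms behind them. Proofs are given in Section III and the appendices.

Throughout, $X,Y$ are real $L_2$ random variables, $B,B'$ are independent two-sided standard Brownian motions, and $\langle\cdot\rangle$ denotes expectation. All *sequences* $\sigma,\tau$ are nonnegative and nonincreasing.

### A. The spectrum of a dependence

The *spectrum* of $(X,Y)$ is the sequence $\sigma$ of singular values of the integral operator on $L^2(\mathbb R)$ with kernel
$$H(x,y)=\mathbf P(X\le x,\,Y\le y)-\mathbf P(X\le x)\,\mathbf P(Y\le y).$$
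It is padded with zeros if the rank is finite. Replacing $(X,Y)$ by $(aX,bY)$ with $a,b>0$ multiplies it by $\sqrt{ab}$.

With independent standard Gaussian variables $\xi_k,\xi_k'$, we have
$$S\overset{\text{law}}{=}\sum_k\sigma_k\xi_k\xi_k',\qquad \varphi(t):=\langle e^{itS}\rangle=\prod_k(1+t^2\sigma_k^2)^{-1/2}.\tag{II.1}$$
This is the usual diagonalization in the second Wiener chaos [14], recalled in Section III A. It gives $\mathcal B(X,Y)^2=\langle S^2\rangle=\sum\sigma_k^2$, the known expression of Brownian covariance as a Hilbert–Schmidt norm [15]. The entire function $\varphi^{-2}$ has its zeros at $\pm i/\sigma_k$, so prescribing the law of $S$ is the same as prescribing the spectrum.

We describe a square-summable sequence by its *profile*
$$N(t)=1-\frac{t\varphi'(t)}{\varphi(t)}=1+\sum_k\frac{t^2\sigma_k^2}{1+t^2\sigma_k^2},\qquad t>0.\tag{II.2}$$
The profile determines $\varphi$, and $N(t)-1$ is a smoothed count of the modes larger than $1/t$. The function $N$ is continuous and nondecreasing, while $N(t)/t^2$ is nonincreasing.

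### B. Exact forgery of laws

Our first result locates the range in which the law can be chosen freely.

**Exact forgery theorem.**

*(i) Every sequence satisfying $\sigma_k\le10^{-10}k^{-5/2}$ for all $k$ is the spectrum of a pair $(X,Y)$ with a joint density and uniform marginals on $[0,1]$.*

*(ii) Let $\tau$ be a sequence. All sequences $\sigma\le\tau$ are spectra of $L_2$ pairs if and only if $\tau_k=O(k^{-5/2})$.*

Arbitrary multiplicities and gaps are allowed. We made no attempt to optimize the constant.

A square-integrable density on the unit square has $\sigma_k=o(k^{-5/2})$, by a smoothness estimate of Weyl's type [16]. The densities in (i) must therefore be unbounded in general. Each band of modes with comparable indices can be encoded in a small oscillation of the density, but at the critical exponent these oscillations are not summable. We restore positivity by spending some of the prescribed modes on concentrating the mass. The taller density then has room for the next bands.

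### C. The cubic inequality and its converse

We now turn to the restriction that holds at all rates of decay.

**Cubic inequality.** *The profile of every $L_2$ pair satisfies*
$$\frac{N(t)^3}{t^2}\le C\,\frac{N(s)}{s}\qquad\text{for all }t\ge1\text{ and }0<s\le N(t)^2.\tag{II.3}$$
*The constant $C\ge1$ depends only on an upper bound for the variances of $X$ and $Y$.*

To see where this comes from, take uniform marginals and two independent samples of $(X,Y)$. Producing $n$ modes of size $1/t$ requires the two samples to fall in the same grid square of side about $1/n$ with probability at least of order $n^3/t^2$. For squares of side $s^{-1/2}$, this collision probability is at most of order $N(s)/s$. Since the joint law is nonnegative, merging squares can only make collisions more likely.

If $N(t)^2\ge t$, we may take $s=t$ in (II.3). Hence (II.3) always implies
$$N(t)^2\le Ct\qquad(t\ge1).\tag{II.4}$$
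As $N(1/\sigma_k)\ge k/2$, this recovers the ceiling $\sigma_k=O(k^{-2})$. On the other hand, (II.3) is automatic when $N(t)=O(t^{2/5})$, which corresponds to $\sigma_k=O(k^{-5/2})$. The same inequality thus accounts for both exponents. Up to logarithms, there is no further restriction on profiles.

**Profile forgery theorem.** *Let $N$ be the profile of a square-summable sequence, and suppose that it satisfies (II.3). Then there is a pair with a joint density and uniform marginals on $[0,1]$ whose profile $\widetilde N$ obeys*
$$\frac{c\,N(t)}{[\log 2N(t)]^{14}}\le\widetilde N(t)\le C'N(t)\qquad(t>0).\tag{II.5}$$
*The constants $c,C'>0$ depend only on $C$.*

The exponent $14$ is not optimized, but the theorem becomes false if the logarithmic factor is removed (Appendix A). We do not obtain an exact description of the individual spectra lying between $k^{-5/2}$ and $k^{-2}$.

### D. Width and shape of the histogram

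For a dependent pair, (II.1) gives the excess kurtosis of the stochastic covariance as
$$\kappa=\frac{\langle S^4\rangle}{\langle S^2\rangle^2}-3=\frac{6\sum\sigma_k^4}{(\sum\sigma_k^2)^2}.$$
This number depends only on the shape of the histogram. It nevertheless limits the width.

**Width–shape inequality.** *There is an absolute constant $C$ such that every dependent $L_2$ pair satisfies*
$$\mathcal B(X,Y)\le C\,(\mathrm{var}X\,\mathrm{var}Y)^{1/4}\,\kappa^2.\tag{II.6}$$
*The exponent $2$ cannot be increased, even for uniform marginals.*

The classical ceiling alone would allow $n$ equal modes of size $n^{-2}$, and hence a width of order $\kappa^{3/2}$.

## III. MATHEMATICAL ANALYSIS

We identify kernels with integral operators, and write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The symbol $\lesssim$ hides an absolute constant unless stated otherwise. Two elementary selection arguments are postponed to Appendix B.

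### A. Spectral representation and low-rank approximation

**Derivation of (II.1).** Set $e_x=\mathbf 1_{[0,x)}$ for $x\ge0$ and $e_x=-\mathbf 1_{[x,0)}$ for $x<0$. Then $B(x)=\int e_x\,dB$ and $\|e_x\|^2=|x|$. For fixed $x$, the variables $e_X(x)$ and $\mathbf 1_{X>x}$ differ by a constant. Therefore
$$H=\langle e_X\otimes e_Y\rangle-\langle e_X\rangle\otimes\langle e_Y\rangle,\tag{III.1}$$
where the expectations converge absolutely in $L^2$.

The map $f\otimes g\mapsto\int f\,dB\int g\,dB'$ extends to an isometry on $L^2(\mathbb R^2)$. By Fubini's theorem it sends $H$ to $S$. Applying it to the singular value expansion of $H$ gives (II.1).

Equation (III.1) also gives Hoeffding's identity for bounded Lipschitz functions,
$$\mathrm{cov}[u(X),v(Y)]=\iint u'(x)H(x,y)v'(y)\,dx\,dy.\tag{III.2}$$

**Rank cost.** For a Hilbert–Schmidt operator $A$ with singular values $s_k(A)$, the Schmidt–Eckart–Young theorem gives
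$$\rho_A(t):=\min_R\big\{\operatorname{rank}R+t^2\|A-R\|_2^2\big\}=\sum_k\min\{1,t^2s_k(A)^2\}.$$
Consequently
$$N\le1+\rho_H\le2N,\qquad\rho_{A+A'}\le2(\rho_A+\rho_{A'}).\tag{III.3}$$
We shall also use the bound
$$\|M\|_2^2\le k\|M\|_{\rm op}^2+\|A\|_2^2\qquad\text{if }\operatorname{rank}(M-A)\le k.\tag{III.4}$$
To prove it, let $\Pi$ be the orthogonal projection onto the range of $M-A$, and write $M=\Pi M+(1-\Pi)A$.

### B. Comparison of two scales

We assume first that $X,Y$ are centered with variances at most one, and denote their joint law by $\mu$. Fix a real number $m\ge1$ and a power of two $T\in[m^3,2m^3)$. For an interval $I$, let $aI$ be the open concentric interval of length $a|I|$.

**The mesh lemma.** *There is a partition $\mathcal I$ of $[-T,T)$ into $O(m)$ dyadic intervals such that $|I|\,\mathbf P(X\in5I)\le m^{-2}$ for all $I\in\mathcal I$, and no point lies in more than six of the intervals $2I$. The implied constant is absolute.*

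The proof is in Appendix B 1. Let $\mathcal J$ be the corresponding partition for $Y$, and define the weighted collision probability
$$Q=\sum_{I\in\mathcal I,\,J\in\mathcal J}|I||J|\,\mu(I\times J)^2.$$

**Low modes bound the collisions.** We claim that
$$Q\lesssim m^{-4}\min\{N(m^2),m\}.\tag{III.5}$$

Let $u_I$ equal $|I|^{1/2}$ on $I$, vanish outside $2I$, and interpolate affinely in between. Then $\|u_I'\|^2=4$. For real coefficients $c_I$, the mesh lemma gives
$$\Big\|\sum c_Iu_I'\Big\|^2\le24\sum c_I^2,\qquad\Big\langle\Big(\sum c_Iu_I(X)\Big)^2\Big\rangle\le\frac6{m^2}\sum c_I^2.\tag{III.6}$$
Define $v_J$ likewise, and set $M_{IJ}=\langle u_I(X)v_J(Y)\rangle$. Since $\mu\ge0$, we have $Q\le\|M\|_2^2$.

The second bound in (III.6) and the Cauchy–Schwarz inequality give $\|M\|_{\rm op}\le6/m^2$. As $M$ has $O(m)$ rows, it follows that $Q\lesssim m^{-3}$.

By (III.2) and the first bound in (III.6), $M$ differs from a matrix $U^*HV$ by rank at most one, where $\|U\|_{\rm op}^2,\|V\|_{\rm op}^2\le24$. For any finite-rank $R$, Eq. (III.4) then gives
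$$\|M\|_2^2\le36m^{-4}(1+\operatorname{rank}R)+24^2\|H-R\|_2^2.$$
Minimizing over $R$ and using (III.3) completes the proof of (III.5).

**Collisions bound the high modes.** Cut every interval of $\mathcal I$ into $L$ equal cells, where $L$ is an integer with $1\le L\le m$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on each cell and vanish outside $[-T,T)$. Put $b_x=(1-\Pi)e_x$.

The origin is an endpoint of the partition. Hence, if $x$ lies in a cell $I'$, then $b_x$ is supported in $I'$ and $\|b_x\|^2\le|I'|$. For every real $x$ we also have $\|b_x\|^2\le|x|$.

Define $\tilde b_y$ in the same way from $\mathcal J$. By (III.1), $H$ differs from $\langle b_X\otimes\tilde b_Y\rangle$ by an operator of rank $O(Lm)$. Split this expectation as $A_{\rm in}+A_{\rm out}$, according to whether $(X,Y)$ lies in $[-T,T)^2$.

Different pairs of cells contribute kernels with disjoint supports. Using $\mu\ge0$ again, we obtain
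$$\|A_{\rm in}\|_2^2\le\sum_{I',J'}|I'||J'|\,\mu(I'\times J')^2\le\frac Q{L^2}.\tag{III.7}$$
The inequalities of Cauchy–Schwarz and Chebyshev give
$$\|A_{\rm out}\|_2^2\le\langle|XY|\rangle\,\frac2{T^2}\le\frac2{L^2m^4}.$$
Combining these estimates with (III.3) and (III.5), we find an absolute constant $C_1\ge1$ such that
$$N(t)\le C_1Lm+C_1\frac{t^2\min\{N(m^2),m\}}{L^2m^4}.\tag{III.8}$$

**Proof of the cubic inequality.** Let $t\ge1$, $n=N(t)$ and $0<s\le n^2$. Taking $L=1$ and $m=\sqrt t$ in (III.8) gives $n\le2C_1\sqrt t$, so $n^3/t^2\lesssim1/n$. Since $N(s)\ge1$, this proves (II.3) when $s\le16C_1^2n$.

For larger $s$, choose
$$m=\frac{\sqrt s}{4C_1},\qquad L=\Big\lfloor\frac n{2C_1m}\Big\rfloor.$$
Then $\sqrt n\le m\le n/(4C_1)$. It follows that $2\le L\le m$ and $n/4\le C_1Lm\le n/2$. Equation (III.8) becomes
$$\frac n2\le C_1\frac{t^2N(m^2)}{(Lm)^2m^2}\lesssim\frac{t^2N(s)}{n^2s},$$
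which is (II.3).

For general variances we center and rescale $X,Y$. This changes the profile by a bounded factor, because $N(t)\le N(\lambda t)\le\lambda^2N(t)$ for $\lambda\ge1$. Applying the inequality for the rescaled pair at a fixed small multiple of $s$ gives the result. ∎

**Proof of (II.6).** Rescale to unit variances. If $F,G$ are the marginal distribution functions, then $H(x,y)^2\le F(x)(1-F(x))\,G(y)(1-G(y))$. Integration gives $\mathcal B\le1$.

Set $n=6/\kappa\ge1$, $t=\sqrt n/\mathcal B\ge1$ and $z_k=t^2\sigma_k^2$. Then $\sum z_k=\sum z_k^2=n$, and the Cauchy–Schwarz inequality gives
$$N(t)\ge\frac{(\sum z_k)^2}{\sum z_k(1+z_k)}=\frac n2.$$
At $s=1/\mathcal B$ we have $N(s)\le2$. If $s>N(t)^2$, then $\mathcal B<4/n^2$. Otherwise (II.3) gives $n^2\mathcal B^2/8\le2C\mathcal B$. In both cases $\mathcal B\lesssim n^{-2}$.

For optimality, apply part (i) of the exact forgery theorem, proved below, to $n$ equal modes $10^{-10}n^{-5/2}$. This gives $\mathcal B=10^{-10}n^{-2}$ and $\kappa=6/n$. ∎

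**Proof of necessity in the exact forgery theorem (ii).** Suppose that $k^{5/2}\tau_k$ is unbounded. Starting from $n_0=0$ and $v_0=1$, choose integers $n_i>n_{i-1}$ and define $v_i>0$ by
$$n_i^5v_i^2=i(1+n_{i-1}).\tag{III.9}$$
A suitable large $n_i$ ensures both $v_i\le\tau_{n_i}$ and $n_iv_i^2\le v_{i-1}^2/2$. Put $\sigma_k=v_i$ for $n_{i-1}<k\le n_i$. This sequence is dominated by $\tau$, and its profile satisfies
$$N(1/v_i)\ge n_i/2,\qquad N(s)\le1+n_{i-1}+2s^2n_iv_i^2.$$
If it were a spectrum, we could apply (II.3) with $t=1/v_i$ and $s=n_i^2/(32C)$. This would give
$$\frac{n_i^3v_i^2}8\le\frac{32C^2(1+n_{i-1})}{n_i^2}+\frac{n_i^3v_i^2}{16}.$$
By (III.9), we would have $i\le512C^2$ for all $i$, which is impossible. ∎

### C. Orthogonal layers

From now on we work on the unit square. If a density $D$ has uniform marginals, its kernel $H$ is the *double primitive* $\int_0^x\int_0^y(D-1)$. We need perturbations of $D$ whose effect on the spectrum is known exactly.

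Let $x_1,x_2,\dots$ be the binary digits of $x$, put $x_0=x_{-1}=0$, and define
$$z_i(x)=x_{i-2}+x_{i-1}+x_i\pmod2,\qquad\chi_i=(-1)^{z_i}.$$
The $z_i$ are independent fair bits, and the first $i$ of them carry the same information as the first $i$ digits.

A *layer of level* $i\ge3$ is a function $\chi_i(x)\chi_i(y)A(x,y)$, where $A$ depends only on the first $i-3$ digits of $x$ and $y$. It integrates to zero in each variable.

**The layer lemma.** *The double primitive of a layer of level $i$ has the singular values of $A$, multiplied by $4^{-i}/3$. If two levels differ by at least three, the corresponding double primitives have orthogonal ranges, and so do their adjoints.*

**Proof.** On each dyadic cell of length $2^{3-i}$, the function $\chi_i$ runs through the signs $+--+-++-$. Its primitive $\psi_i$ is piecewise affine, with successive nodal values
$$2^{-i}(0,1,0,-1,0,-1,0,1,0).$$
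On this cell $\psi_i$ has mean zero and is symmetric about the midpoint, so it is orthogonal to affine functions. Its mean square is $4^{-i}/3$.

The double primitive of the layer is $\psi_i(x)\psi_i(y)A(x,y)$. The map $f\mapsto\sqrt3\,2^if\psi_i$ is an isometry on functions of the first $i-3$ digits, which proves the first claim. For $i'\ge i+3$, each such function $f\psi_i$ is affine on the cells of length $2^{3-i'}$. This proves the second. ∎

**Nested supports.** Fix finitely or infinitely many *splitting levels* $i_1<i_2<\cdots$, all multiples of six, and positive integers $r_1<r_2<\cdots$. List in their natural order, as $d_1,d_2,\dots$, the bits $z_i$ whose index is not a splitting level. Working modulo two, define
$$\beta_r(x,y)=\sum_{a=1}^rd_a(x)\,d_{r+1-a}(y),$$
$$P_q=\big\{(x,y):z_{i_u}(x)+z_{i_u}(y)=\beta_{r_u}(x,y)\text{ for }1\le u\le q\big\}.$$
These sets are nested, $P_0$ is the unit square, and $P_q$ has area $2^{-q}$.

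**The support lemma.** *Let $r>r_q$, with $r_0=0$, and put $p=q+r$. Regard*
$$W_{q,r}=\mathbf 1_{P_q}(-1)^{\beta_r}$$
*as a matrix indexed by the $p$ bits $z_{i_1},\dots,z_{i_q},d_1,\dots,d_r$. Then $2^{-r/2}W_{q,r}$ is orthogonal.*

**Proof.** Write $\chi_E=\prod_{u\in E}\chi_{i_u}$. Expanding the indicator gives
$$W_{q,r}=\sum_{E\subset\{1,\dots,q\}}2^{-q}\chi_E(x)\chi_E(y)\;(-1)^{\beta_r+\sum_{u\in E}\beta_{r_u}}.$$
The first factors are mutually orthogonal projections on $\mathbb R^{2^q}$ that sum to the identity.

Each bilinear form in the exponent has coefficient one at positions $(a,b)$ with $a+b=r+1$, and zero when $a+b>r+1$. It is therefore nondegenerate over $\mathbb F_2$. Hence each second factor is a Hadamard matrix of order $2^r$. ∎

**Encoding prescribed modes.** As an integral operator, $W_{q,r}$ has $2^p$ singular values equal to $2^{r/2-p}=2^{-(q+p)/2}$.

Suppose that exactly $q$ splitting levels are at most $i-3$, and that $p\le i-3$. The $p$ bits above are then among $z_1,\dots,z_{i-3}$. For any nonnegative function $\lambda$ of these bits,
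$$\lambda(x)\,\chi_i(x)\chi_i(y)\,W_{q,r}(x,y)\tag{III.10}$$
is a layer supported in $P_q$. By the two lemmas, its double primitive has any $2^p$ prescribed singular values $\sigma_k$ if we give $\lambda$ the values
$$\lambda_k=3\cdot4^i\,2^{(q+p)/2}\sigma_k.\tag{III.11}$$
In the special case $i=i_{q+1}$ and $r=r_{q+1}$, the layer equals $+\lambda$ on $P_{q+1}$ and $-\lambda$ on $P_q\setminus P_{q+1}$.

### D. Exact forgery

Assume that $\sigma_k\le10^{-10}k^{-5/2}$. For $j\ge1$, let *band* $j$ consist of the indices $64^{j-1}\le k<64^j$. Set
$$a_j=192\cdot2^{15j}\sigma_{64^{j-1}}\le10^{-3},\qquad\gamma=\frac3{2\sqrt2}>1.$$
The next lemma, proved in Appendix B 2, selects the modes that will concentrate the mass.

**The scheduling lemma.** *There are finitely or infinitely many integers $1=m_0<m_1<\cdots$ and, for each $m_q$ with $q\ge1$, a set $\mathcal A_q$ of $2^{p_q}$ indices, with the following properties. The sets $\mathcal A_q$ are disjoint, and*
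$$\sum_{m_q\le j<m_{q+1}}a_j\le\frac{\gamma^q}{10}\qquad(q\ge0),\tag{III.12}$$
$$p_{q-1}+2\le p_q\le6m_q-3\qquad(q\ge1),\tag{III.13}$$
$$0.6\,\gamma^{q-1}\le3\cdot2^{12m_q+p_q/2}\sigma_k\le0.9\,\gamma^{q-1}\qquad(k\in\mathcal A_q).\tag{III.14}$$
*Here $p_0=0$, and $m_{q+1}=\infty$ if $m_q$ is the last integer in the list.*

**Proof of the exact forgery theorem (i).** Take $i_q=6m_q$ and $r_q=p_q-(q-1)$. By (III.13), the $r_q$ are positive and strictly increasing. For each $q\ge0$ in the schedule, we use two kinds of layers (III.10) supported in $P_q$.

- For each $j$ with $m_q\le j<m_{q+1}$, an *ordinary layer* has level $6j+3$ and $p=6j$. It carries the modes of band $j$ that belong to none of the selected sets, padded with zeros.
- If $m_{q+1}<\infty$, a *splitting layer* has level $i_{q+1}$ and $p=p_{q+1}$. It carries the modes indexed by $\mathcal A_{q+1}$.

In both cases the requirements $p\le i-3$ and $p-q>r_q$ hold, by (III.13).

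By (III.11), an ordinary layer has amplitude at most $2^{q/2}a_j$. By (III.12), these amplitudes sum to at most $0.1\,(3/2)^q$. By (III.14), the splitting layer has
$$0.6\,(3/2)^q\le\lambda\le0.9\,(3/2)^q.$$

Let $D_q$ be $1$ plus all layers of level at most $6m_q$. We claim that $D_q\ge0$ everywhere and $D_q\ge(3/2)^q$ on $P_q$. This holds for $D_0=1$. In passing to $D_{q+1}$, nothing changes outside $P_q$, while
$$D_{q+1}\ge(1-0.1-0.9)(3/2)^q=0\quad\text{on }P_q\setminus P_{q+1},$$
$$D_{q+1}\ge(1-0.1+0.6)(3/2)^q=(3/2)^{q+1}\quad\text{on }P_{q+1}.$$
This proves the claim. If the schedule ends at $q$, the remaining ordinary layers converge uniformly and preserve positivity by the same bound.

The layers of stage $q$ have total $L^1$ norm at most $2^{-q}(3/2)^q=(3/4)^q$. The full series therefore converges in $L^1$ to a nonnegative density with uniform marginals.

Its kernel $H$ is the uniformly convergent sum of the double primitives of the layers. All levels are distinct multiples of three, so this is an orthogonal direct sum by the layer lemma. Every index has been used exactly once. The spectrum is thus $\sigma$. ∎

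Sufficiency in part (ii) follows by rescaling $X$ and $Y$.

### E. Forgery of profiles

Above the exponent $5/2$, concentrating the mass creates low modes that we no longer control exactly. We keep them small by reversing digits.

**The block lemma.** *Let $n=2^j$ with $j\ge1$, let $K=2^h\le n$ with $h\ge0$, and let $0<\theta\le1$. There is a density with uniform marginals whose kernel is $H^{\rm lo}+H^{\rm hi}$, where $H^{\rm hi}$ has exactly $n$ nonzero singular values, all equal to $\theta K^{1/2}n^{-5/2}/192$, and*
$$\operatorname{rank}H^{\rm lo}\le K-1,\qquad\rho_{H^{\rm lo}}(s)\le18j^2\frac{Ks}{n^2}\quad(s>0).\tag{III.15}$$

**Proof.** Let $G$ be the set where $x_{j-h+a}=y_{j+1-a}$ for $1\le a\le h$. Take
$$D=K\mathbf 1_G\Big[1+\theta(-1)^{x_1y_1+\dots+x_{j-h}y_{j-h}}\chi_{j+3}(x)\chi_{j+3}(y)\Big].$$
This is a density with uniform marginals.

The term containing $\theta$ is a layer of level $j+3$. Its matrix is $\theta K$ times the tensor product of a permutation matrix and a Hadamard matrix of order $n/K$. The corresponding integral operator has $n$ singular values $\theta(K/n)^{1/2}$. The layer lemma gives the assertion for the double primitive $H^{\rm hi}$.

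The remaining kernel $H^{\rm lo}$ is the double primitive of
$$K\mathbf 1_G-1=\sum_{\emptyset\ne E\subset\{1,\dots,h\}}\ \prod_{a\in E}(-1)^{x_{j-h+a}}\prod_{a\in E}(-1)^{y_{j+1-a}}.$$
This gives the rank bound.

Group the sets $E$ by $u=\min E$ and $v=\max E$, and put $d=v-u$ and $\delta=K/n^2$. The primitive of a product of digit signs equals the product of the coarser signs times the triangular primitive of the finest one. Within a group, the primitives in $x$ are therefore orthogonal, with norm $2^{-(j-h+v)}/\sqrt3$. Those in $y$ have norm $2^{-(j+1-u)}/\sqrt3$. Each group has at most $2^d$ members, so it contributes rank at most $2^d$ and Hilbert–Schmidt norm at most $\delta2^{-d/2}$.

There are at most $j$ groups for each $d$. Let $d_0\ge0$ be the least integer with $2^{d_0}\ge\delta s$. The groups with $d<d_0$ have total rank at most $2j\delta s$. The others have total norm at most $4j\delta2^{-d_0/2}$. Hence $\rho_{H^{\rm lo}}(s)\le2j\delta s+16j^2\delta s$. ∎

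**Proof of the profile forgery theorem.** For each $j\ge2$ with $N(1)\le2^j<\sup N$, choose $t_j\ge1$ such that $N(t_j)=n_j:=2^j$. By (II.4),
$$w_j:=\frac{n_j^5}{(Cjt_j)^2}\le\frac{n_j}{j^2}.$$
Let $K_j$ be the least power of two that is at least $\max(1,w_j)$, and set $\theta_j^2=w_j/K_j$. Then $K_j\le n_j/2$.

The block lemma provides a kernel $H_j=H_j^{\rm lo}+H_j^{\rm hi}$ whose high part has $n_j$ singular values equal to $1/(192Cjt_j)$. If $K_j=1$, the low part vanishes. Otherwise $K_j\le2w_j$, and (II.3) gives
$$\frac{K_j}{n_j^2}\min(s,n_j^2)\le\frac{2N(s)}{j^2}\qquad(s>0).\tag{III.16}$$

Shrink the $j$th density, without changing its values, onto the square $[1/(j+1),1/j)^2$ of side $\ell_j=1/(j(j+1))$. Use the constant density one elsewhere. The result has uniform marginals, and its kernel is unitarily equivalent to $\bigoplus_j\ell_j^3H_j$, apart from a zero summand. Thus
$$\widetilde N(s)\le1+2\sum_j\big[\rho_{H_j^{\rm lo}}(\ell_j^3s)+\rho_{H_j^{\rm hi}}(\ell_j^3s)\big].$$

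Consider first the low parts. If $n_j^2\le s$, the rank bound in (III.15) and (III.16) bound their rank cost by $2N(s)/j^2$. If $n_j^2>s$, the second bound in (III.15) gives $36\ell_j^3N(s)$. Both are summable in $j$.

The high parts with $t_j\le s$ have total rank at most $\sum_{2^j\le N(s)}2^j\le2N(s)$. Each remaining high part costs at most $\ell_j^6n_js^2/t_j^2\le\ell_j^6N(s)$, because $N(t)/t^2$ is nonincreasing. This proves the upper bound in (II.5).

For the lower bound, recall that $\operatorname{rank}H_j^{\rm lo}\le n_j/2$. By interlacing, $H_j$ has at least $n_j/2$ singular values of size at least $1/(192Cjt_j)$. Hence, for $t\ge t_j$,
$$\widetilde N(t)\ge\frac{n_j}4\Big(\frac{\ell_j^3}{192Cj}\Big)^2\gtrsim\frac{n_j}{C^2j^{14}}.$$
If $N(t)>4\sqrt C$, the index $j$ with $2^j<N(t)\le2^{j+1}$ is among those used, since $N(1)\le\sqrt C$. It satisfies $t_j<t$, and the lower bound follows. If $N(t)\le4\sqrt C$, it suffices that $\widetilde N\ge1$. ∎

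## Appendix A: A LOSS IN THE PROFILE FORGERY IS UNAVOIDABLE

We show that (II.3) does not characterize the profiles of uniform pairs up to constants. The argument combines the positivity of Fejér kernels, as in the Cassels–Montgomery lemma [17], with Roth's idea of summing over rectangles of equal area [12].

**Proposition.** *There is a profile satisfying (II.3) that is not comparable, up to constant factors, to the profile of any pair with uniform marginals on $[0,1]$.*

**Proof.** Put $n_i=2^{i^2}$ for $i\ge1$, and let $\sigma_l=1/(ln_i)$, where $i$ is the least index with $l\le n_i$. Since $\sigma_l\le l^{-2}$, its profile satisfies $N(t)^2\lesssim t$ for $t\ge1$.

As $l\sigma_l$ is nonincreasing, we have $\lambda\sigma_l\le\sigma_{\lfloor l/\lambda\rfloor}$ for integers $l\ge\lambda\ge1$. This gives $N(\lambda s)\lesssim\lambda N(s)$. For $s\le N(t)^2\lesssim t$, we conclude that
$$N(t)^3/t^2\lesssim N(t)/t\lesssim N(s)/s.$$
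Thus (II.3) holds. Writing $n=n_i$ and $k=n_{i-1}$, we also have
$$N(n^2)\ge n/2,\qquad N(s)\lesssim s/n\quad(s\ge kn).\tag{A.1}$$
The second bound uses $\sigma_l\le1/(ln)$ for $l>k$.

Suppose that a law $\mu$ with uniform marginals and kernel $H$ has a comparable profile $\widetilde N$. Below, $i$ is large and all constants are independent of $i$.

The argument leading to (III.7), applied to a uniform $n'\times n'$ grid, gives
$$\widetilde N(n^2)\le2n'+2+n^4(n')^{-2}\sum_{\text{cells }\Gamma}\mu(\Gamma)^2.$$
Take $n'=\lfloor\varepsilon n\rfloor$ with a sufficiently small constant $\varepsilon\in(0,1)$. Then (A.1) implies $\sum\mu(\Gamma)^2\gtrsim1/n$.

Define
$$\hat\mu(p,q)=\langle e^{2\pi\mathrm i(pX+qY)}\rangle,\qquad E(a,b)=\sum_{|p|<a,\,|q|<b}|\hat\mu(p,q)|^2.$$
The Fejér kernel $F_a$ is nonnegative, has Fourier coefficients in $[0,1]$ supported in $|p|<a$, and is at least $4a/\pi^2$ on $|x|\le1/(2a)$. With an independent copy $(X',Y')$, and for integers $1\le a,b\le n'/2$, we obtain
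$$E(a,b)\ge\langle F_a(X-X')F_b(Y-Y')\rangle\ge c_1ab/n.\tag{A.2}$$

The matrix $\hat\mu$ is a contraction, because the marginals are uniform. By (III.2), its entries other than $(0,0)$ equal $-4\pi^2pq\,\hat H(p,q)$. For any product set $Z$ of frequencies with $|p|<a$ and $|q|<b$, and any finite-rank $R$, Eq. (III.4) gives
$$\sum_Z|\hat\mu|^2\le1+\operatorname{rank}R+(4\pi^2ab)^2\sum_Z|\hat H-\hat R|^2.\tag{A.3}$$
In particular $E(a,b)\lesssim\widetilde N(ab)$. By (A.1), $E(a,b)\le C_2ab/n$ whenever $ab\ge kn$.

Fix a power of two $\Lambda\ge\max(2,4C_2/c_1)$, and put
$$Z_{a,b}=\{a/\Lambda\le|p|<a\}\times\{b/\Lambda\le|q|<b\}.$$
Let $a,b\in[\Lambda,n'/2]$ be powers of two with $ab\ge\Lambda kn$. Subtracting the bounds for $E(a/\Lambda,b)$ and $E(a,b/\Lambda)$ from (A.2) gives
$$\sum_{Z_{a,b}}|\hat\mu|^2\ge c_1ab/(2n).$$

By (A.1), there is a single operator $R$ with
$$1+\operatorname{rank}R+(kn)^2\|H-R\|_2^2\le C_3k.\tag{A.4}$$
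Fix a power of two $A\ge\max(\Lambda,4C_3/c_1)$, and consider the pairs above with $ab=Akn$. For each of them, (A.3) yields
$$(kn)^2\sum_{Z_{a,b}}|\hat H-\hat R|^2\gtrsim k.$$
Letting $a$ run through the powers of $\Lambda$ between $2Akn/n'$ and $n'/2$ gives disjoint sets $Z_{a,b}$. Their number tends to infinity with $n/k$. By Parseval's identity, this contradicts (A.4). ∎

## Appendix B: COMPLETION OF PROOFS

### 1. The mesh lemma

Call a dyadic interval *heavy* if $|I|\,\mathbf P(X\in5I)>m^{-2}$. Start from $[-T,0)$ and $[0,T)$, and bisect heavy intervals until none remains. The procedure ends because intervals of length at most $m^{-2}$ are not heavy. The resulting partition has at most two more members than there are heavy dyadic subintervals of $[-T,T)$.

At a fixed length $\ell$, each point lies in at most five of the intervals $5I$. There are therefore at most $5\ell m^2$ heavy intervals of this length. Their total number over $\ell\le1/m$ is $O(m)$.

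For $\ell>1/m$, put $a=(\ell m)^{2/3}$. At most $2a/\ell+6$ of the intervals $5I$ meet $[-a,a]$. Among the others, at most $5\ell m^2/a^2$ come from heavy intervals, by Chebyshev's inequality. The count at this length is thus at most
$$6+7m(\ell m)^{-1/3}.$$
Summing over dyadic lengths between $1/m$ and $T<2m^3$ again gives $O(m)$.

Finally, suppose that two members $I,J$ of the partition satisfy $2I\cap2J\ne\emptyset$ and $|J|\le|I|/8$. The parent $\hat J$ of $J$ was bisected, so it is heavy. Every point of $5\hat J$ lies within $|I|+6.5|J|<2.5|I|$ of the center of $I$. Hence $5\hat J\subset5I$, which would make $I$ heavy too.

The members whose doubles contain a given point therefore have at most three different lengths. There are at most two of each length. ∎

### 2. The scheduling lemma

Write $\eta=10^{-3}$, and suppose that the schedule has been built up to $m_q$. If $\sum_{j\ge m_q}a_j\le\gamma^q/20$, we stop. Otherwise, let $J$ be the least integer with
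$$\sum_{j=m_q}^Ja_j>\gamma^q/20.$$
Since $a_j\le\eta$, we have $J\ge m_q+50$.

**Choice of a band.** Call $j$ *steady* if $a_{j+1}\ge a_j/2$. Over the window $m_q+7\le j\le J$, the sum $\Sigma$ of the $a_j$ is at least $\gamma^q/20-7\eta$.

The sum of the $a_{j+1}$ over this window is at least $\Sigma-\eta$, and the nonsteady indices contribute at most $\Sigma/2$ to it. The steady indices thus contribute at least $\gamma^q/40-4.5\eta>\gamma^q/64$. Since $\sum_{j\le J}2^{-7-(J-j)}=1/64$, some steady $j$ in the window satisfies
$$a_{j+1}\ge\gamma^q\,2^{-7-(J-j)}.\tag{B.1}$$

**Choice of the modes.** The values in this band lie between $\sigma_{64^j}>0$ and $\sigma_{64^{j-1}}$. Steadiness bounds their ratio by $2^{16}<1.05^{256}$. The band has at least $2^{6j-1}$ indices. By the pigeonhole principle, at least $2^{6j-9}$ of its values lie in one interval $[v/1.05,v]$, where $v$ is itself a value in the band.

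Choose the integer $e$ such that
$$0.9\,\gamma^q/\sqrt2<3\cdot2^{e/2}v\le0.9\,\gamma^q.\tag{B.2}$$
Write $e=24m+p$ with integers $m,p$ and $6j-32\le p\le6j-9$. Set $m_{q+1}=m$ and $p_{q+1}=p$, and let $\mathcal A_{q+1}$ consist of $2^p$ of the indices just found. Since $0.9/(1.05\sqrt2)>0.6$, condition (III.14) holds.

**Position of the splitting level.** By the definition of $a_j$,
$$2^{-15j-21}a_{j+1}\le3v\le2^{-15j-6}a_j.$$
The left inequality in (B.2) therefore gives $2^{12(m-j)}a_j>\gamma^q\ge1$, so $m>j$. The right inequality gives
$$2^{12(m-j)-37}a_{j+1}\le\gamma^q.$$
Together with (B.1), this yields $12(m-j)\le44+J-j$, and hence $m\le J+3$.

The minimality of $J$ now bounds the sum in (III.12) by $\gamma^q/20+3\eta\le\gamma^q/10$. Condition (III.13) follows from
$$p_q+2\le6m_q+10\le6j-32\le p\le6m-3.$$
Finally, $\mathcal A_{q+1}$ lies in a band $j$ with $m_q<j<m_{q+1}$, so the selected sets are disjoint. ∎
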